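# A converse convergence theorem for adaptive multiobjective proximal gradient algorithms on weighted separable sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoai, Khanh and Yao recently proposed two proximal gradient algorithms for multiobjective composite optimization, AMPG1 and AMPG2, whose stepsizes are controlled by a test on gradient differences. Their nonconvex analysis assumes that all smooth terms are *Quacavex*. We characterize the smooth terms that these algorithms can handle when the problem class is closed under weighted separable sums. Fix any functions $G_1,\dots,G_m$ with Lipschitz gradients, and consider all problems with lower bounded objectives $\sum_i w_iG_j(x_i)+H_j(x)$, where $w_i\ge0$ and $H_j$ is proper, closed and convex. For each algorithm we prove the following alternative. Either some convex combination of the $G_j$ satisfies an explicit two-point inequality, and then all cluster points are Pareto stationary whenever the test parameter $c_0$ is small enough. Or, for every choice of parameters, one of these problems, with a suitably constructed polyhedral term, has eventually periodic iterates none of which is Pareto stationary. For AMPG1 we also bound the critical value of $c_0$ from both sides. The second case occurs for every univariate loss with Lipschitz derivative that is neither convex nor concave. On the other hand, there is a pair of objectives in the first case all of whose scalarizations are in the second.

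*Keywords:* nonconvex multiobjective programming, proximal gradient method, adaptive stepsize, converse theorem, periodic iterates

## 1. Introduction

Stepsize rules that need no line search, no function values and no Lipschitz constant are attractive in multiobjective optimization, where a line search has to evaluate every objective. We study the limits of two such rules for the problem

$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x)),\qquad F_j=G_j+H_j,\tag{P}$$

under the following standing assumption.

**Assumption 1.** *(i) Each $G_j:\mathbb R^n\to\mathbb R$ is differentiable with $L$-Lipschitz gradient, where $L>0$.*

*(ii) Each $H_j:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, and $\operatorname{dom}F=\bigcap_j\operatorname{dom}H_j\neq\emptyset$.*

The proximal gradient scheme for (P) is due to Tanabe et al. [2]. For one convex objective, Malitsky and Mishchenko [3] showed that gradient differences suffice to choose the stepsize. Hoai et al. [4] combined a gradient-difference test with summable stepsize growth. This rule was extended to composite problems in [5], to smooth multiobjective problems in [6], and to (P) by Hoai, Khanh and Yao [1], whose algorithms are called AMPG1 and AMPG2. By [1, Theorem 4.4], their cluster points are Pareto stationary if one objective is bounded below and every $G_j$ is Quacavex. The latter means that $s\mapsto\langle\nabla G_j(u+s(v-u)),v-u\rangle$ is quasiconvex on $[0,1]$ for all $u,v\in\operatorname{dom}F$.

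Other methods without line search avoid this hypothesis by using function values [7, 8, 9] or accumulated gradient norms [10]. Their analyses do not say what the rules of [1] themselves require. Failure of a descent inequality does not settle this either, since a method may converge without being monotone.

Periodic iterates are a standard way to disprove convergence; see Lessard et al. [11] and Goujaud et al. [12, 13]. In those works the smooth function is designed to produce the cycle. Closer to our setting, Meng et al. [14] fix a logistic-type loss and design data on which gradient descent with a large constant stepsize cycles. Here the smooth building blocks are arbitrary and prescribed, and every step must pass the stepsize test, however strict it is.

**Main contributions:** To each tuple $G=(G_1,\dots,G_m)$ we attach constants $\chi_1(G),\chi_2(G)\in[0,+\infty]$, defined by two-point inequalities. We consider all problems with lower bounded objectives $\sum_iw_iG_j(x_i)+H_j(x)$, where $w_i\ge0$, and prove the following.

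- If $c_0\chi_1(G)<1$ for AMPG1, or $c_0\sqrt m\,\chi_2(G)<1$ for AMPG2, then the stationarity result and the $\mathcal O(1/\sqrt K)$ rate of [1] hold on all these problems (Corollary 4.2).
- If $\chi_1(G)>1+3/c_0$, then AMPG1 enters a nonstationary cycle of period three on one of them (Theorem 5.2).
- If $\chi_2(G)=+\infty$, then for every choice of parameters AMPG2 enters a nonstationary cycle on one of them (Theorem 6.4).

Hence, if AMPG$\ell$ finds stationary points on all these problems for even one choice of parameters, then for small $c_0$ a fixed convex combination of the objectives is eventually decreasing along its iterates (Theorem 7.1). In the negative results the weights, the convex term and the starting point are part of the construction. Passing to sums cannot be avoided (Remark 7.6).

Regular polygons and symmetry under cyclic shifts were used to construct cycles in [13]. Obtaining multipliers by superposing copies is an idea familiar from the lossless S-procedure [15]. The main new construction, in Section 6, couples a sawtooth whose jumps are nearly invisible to the test with a slow oscillation.

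**Organization of the paper:** Section 2 collects basic facts. Section 3 recalls the algorithms and introduces separable sums, the constants $\chi_\ell$ and cycles. Convergence is proved in Section 4, and the cycles are constructed in Sections 5 and 6. Section 7 contains the converse theorem and examples, and Section 8 concludes.

## 2. Preliminaries

Let $\Delta_m$ be the unit simplex of $\mathbb R^m$, and write $\mu\cdot G=\sum_j\mu_jG_j$ for $\mu\in\mathbb R^m$. The indicator function of a set $C$ is $i_C$. For a differentiable function $f$, put

$$D_f(u,v)=f(v)-f(u)-\langle\nabla f(u),v-u\rangle,\qquad S_f(u,v)=\langle\nabla f(v)-\nabla f(u),v-u\rangle .$$

Both quantities are linear in $f$, and

$$S_f(u,v)=D_f(u,v)+D_f(v,u).\tag{2.1}$$

If $\nabla f$ is $L$-Lipschitz, then $|D_f(u,v)|\le\frac L2\|v-u\|^2$.

A point $x\in\operatorname{dom}F$ is *Pareto stationary* if $\max_jF_j'(x;d)\ge0$ for all $d$. For $x\in\operatorname{dom}F$ and $t>0$, define

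$$\psi_x(u)=\max_j\{\langle\nabla G_j(x),u-x\rangle+H_j(u)-H_j(x)\},\qquad \rho(x,t)=\arg\min_u\Big\{\psi_x(u)+\frac{\|u-x\|^2}{2t}\Big\}.$$

The first two parts of the next lemma are standard [2].

**Lemma 2.1.** *Let $x\in\operatorname{dom}F$ and $t>0$.*

*(i) The point $x^+=\rho(x,t)$ satisfies $\psi_x(u)\ge\psi_x(x^+)+\frac1t\langle x-x^+,u-x^+\rangle$ for all $u$. In particular, $\psi_x(x^+)\le-\frac1t\|x^+-x\|^2$.*

*(ii) The point $x$ is Pareto stationary if and only if $\psi_x\ge0$, and if and only if $\rho(x,t)=x$.*

*(iii) Suppose that $H_1=\dots=H_m=H$. If $j_*$ maximizes $\langle\nabla G_j(x),z-x\rangle$ over $j$ and $\frac1t(x-z)-\nabla G_{j_*}(x)\in\partial H(z)$, then $z=\rho(x,t)$.*

*Proof.* Part (i) is the optimality condition of the subproblem, followed by the choice $u=x$.

For (ii), convexity of the $H_j$ gives $\max_jF_j'(x;u-x)\le\psi_x(u)$. Also $\psi_x(x+\alpha d)/\alpha\to\max_jF_j'(x;d)$ as $\alpha\downarrow0$. This proves the first equivalence, and the second follows from (i).

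For (iii), keep only the index $j_*$ in the definition of $\psi_x$. The resulting subproblem objective is a minorant of the original one, is minimized at $z$, and agrees with the original one at $z$. □

**Lemma 2.2.** *Let $\Lambda\subset\mathbb R^d$ be nonempty, compact and convex, and let $A\subset\mathbb R^d$. Suppose that for each $\xi\in\Lambda$ some $a\in A$ satisfies $\langle\xi,a\rangle>0$. Then some finite sum $\bar a$ of elements of $A$, with repetitions allowed, satisfies $\langle\xi,\bar a\rangle>0$ for all $\xi\in\Lambda$.*

*Proof.* By compactness there are $a_1,\dots,a_r\in A$ with $\min_{\xi\in\Lambda}\max_i\langle\xi,a_i\rangle>0$. By the minimax theorem for bilinear functions on compact convex sets, some convex combination $a$ of the $a_i$ satisfies $\min_{\xi\in\Lambda}\langle\xi,a\rangle>0$. Perturb its coefficients to rational numbers and clear denominators. □

## 3. The algorithms, separable sums and cycles

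Following [1], set

$$B_1(u,v)=\max_j|S_{G_j}(u,v)|,\qquad B_2(u,v)=\max_j\|\nabla G_j(v)-\nabla G_j(u)\|\,\|v-u\| .$$

Then $B_1\le B_2$. We write $B_\ell^{\mathcal G}$ when these quantities are formed from another tuple $\mathcal G$.

**Algorithm 3.1 (AMPG$\ell$, $\ell\in\{1,2\}$) [1].**

**Step 0.** Take $x^0\in\operatorname{dom}F$ and $k=0$. The *parameters* are $t_0>0$, $0<c_1<c_0<\frac12$ and a summable positive sequence $\{\varepsilon_k\}$.

**Step 1.** Compute $x^{k+1}=\rho(x^k,t_k)$.

**Step 2.** If
$$t_kB_\ell(x^k,x^{k+1})\le c_0\|x^{k+1}-x^k\|^2,\tag{3.1}$$
set $t_{k+1}=(1+\varepsilon_k)t_k$. Otherwise set $t_{k+1}=c_1\|x^{k+1}-x^k\|^2/B_\ell(x^k,x^{k+1})$. Increase $k$ and return to Step 1.

We omit the stopping tolerance, as in the convergence analysis of [1], and we write $\Pi=\prod_k(1+\varepsilon_k)\in(1,+\infty)$.

**Lemma 3.1** ([1, Lemmas 3.3 and 3.4]). *Under Assumption 1, the sequence $\{t_k\}$ has a finite positive limit, and there is $\hat k$ such that (3.1) holds for all $k\ge\hat k$.*

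**Definition 3.2.** A *weighted separable sum* of $G$, or briefly a *$G$-sum*, is a tuple $\mathcal G$ of the form

$$\mathcal G_j(x_1,\dots,x_N)=\sum_{i=1}^Nw_iG_j(x_i),\qquad x_i\in\mathbb R^n,\quad j=1,\dots,m,$$

with $N\ge1$ and $w_i\ge0$. A *$G$-problem* is an instance of (P) on $\mathbb R^{nN}$ that satisfies Assumption 1, has a $G$-sum as its smooth part, and has all objectives bounded below.

**Definition 3.3.** With the convention $\inf\emptyset=+\infty$, let

$$\chi_1(G)=\inf\{\|\mu\|_1:\ \mu\in\mathbb R^m,\ \ D_{\lambda\cdot G}\le S_{\mu\cdot G}\text{ for some }\lambda\in\Delta_m\},$$

$$\chi_2(G)=\inf\{\chi\ge0:\ D_{\lambda\cdot G}\le\chi B_2\text{ for some }\lambda\in\Delta_m\}.$$

The inequalities are required on all of $\mathbb R^n\times\mathbb R^n$. The entries of $\mu$ may have either sign.

Since $S_{\mu\cdot G}\le\|\mu\|_1B_1\le\|\mu\|_1B_2$, we have $\chi_2(G)\le\chi_1(G)$.

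**Definition 3.4.** For given parameters, we say that $G$ *traps* AMPG$\ell$ if there are a $G$-problem and a starting point with the following properties:

- $H_1=\dots=H_m$ is polyhedral with compact domain;
- the test (3.1) holds for every $k$;
- the iterates are eventually periodic, and none of them is Pareto stationary.

We reduce the construction of such runs to finitely many inequalities.

**Definition 3.5.** Fix $\ell$ and $c_0$, and let $\tau\in(0,1)$. A periodic sequence $\{X^k\}_{k\in\mathbb Z}$ with $X^{k+1}\ne X^k$ for all $k$ is a *$\tau$-cycle* of a tuple $\mathcal G$ if there is an index $j_*$ such that, for all $k$:

(a) $j_*$ maximizes $\langle\nabla\mathcal G_j(X^k),X^{k+1}-X^k\rangle$ over $j$;

(b) $\langle X^{k+1}-X^k+t\nabla\mathcal G_{j_*}(X^k),X^q-X^{k+1}\rangle\ge0$ for all $q\in\mathbb Z$ and $t\in[\tau,1]$;

(c) $B^{\mathcal G}_\ell(X^k,X^{k+1})\le c_0\|X^{k+1}-X^k\|^2$.

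The interval $[\tau,1]$ may be very short, whereas a stepsize that is never reduced grows by the factor $\Pi$. One auxiliary variable absorbs this growth.

**Lemma 3.6.** *If some $G$-sum has a $\tau$-cycle $\{X^k\}$, then $G$ traps AMPG$\ell$, with the same period, for the given $c_0$ and all $t_0$, $c_1$, $\{\varepsilon_k\}$. If $\tau\le1/\Pi$, the convex term can be taken to be $i_C$, where $C=\operatorname{conv}\{X^k\}$.*

*Proof.* Let $\mathcal G$ be the $G$-sum and put $t_k=t_0\prod_{i<k}(1+\varepsilon_i)$. Dividing all objectives by a positive constant and multiplying all stepsizes by it changes neither the iterates nor (3.1). We may therefore assume that $t_0\Pi=1$, so that $t_k\uparrow1$. For $k\ge1$ let

$$\xi^k=\frac{X^{k-1}-X^k}{t_{k-1}}-\nabla\mathcal G_{j_*}(X^{k-1}).$$

By (b), $\xi^k$ is normal to $C$ at $X^k$ whenever $t_{k-1}\ge\tau$. If $\tau\le1/\Pi=t_0$, then Lemma 2.1(iii), (a) and (c) show by induction that the run with $H=i_C$ and $x^0=X^0$ is $\{X^k\}$, with stepsizes $t_k$.

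In general, choose $K\ge1$ with $t_{K-1}\ge\tau$. Put $s_0=0$ and $s_{k+1}=s_k+t_k(K-k)_+$, so that $s_0<\dots<s_K=s_{K+1}=\cdots$. Define affine functions $\alpha_1,\dots,\alpha_K$ on $\mathbb R$ by

$$\alpha_1(s)=-Ks,\qquad\alpha_{k+1}(s)=\alpha_k(s)+s-\tfrac12(s_k+s_{k+1}).$$

Then $\alpha_k$ has slope $-(K-k+1)$, and $\alpha_k(s_k)>\alpha_i(s_k)$ for $i\neq k$.

Add a block of weight zero. Call its first coordinate $y$, and constrain its other coordinates to vanish. For $W>0$ set

$$A_k(X,y)=W^2\alpha_k(y/W)+\langle\xi^k,X-X^k\rangle\quad(1\le k<K),\qquad A_K(X,y)=W^2\alpha_K(y/W),$$

$$H=i_{C\times[0,Ws_K]}+\max_{1\le k\le K}A_k,\qquad z^k=(X^k,Ws_k).$$

The inner products in the $A_k$ are bounded on $C$ independently of $W$. Hence, for large $W$, the maximum at $z^k$ is attained by $A_{\min\{k,K\}}$ for every $k\ge1$. We claim that

$$\big(\xi^k,\,-W(K-k+1)_+\big)\in\partial H(z^k)\qquad(k\ge1).\tag{3.2}$$

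For $k<K$ this vector is $\nabla A_k$. For $k=K$ it is $\nabla A_K+(\xi^K,0)$, and for $k>K$ it is $\nabla A_K+(\xi^k,W)$. In the last two cases the second summand is normal to $C\times[0,Ws_K]$ at $z^k$. This proves (3.2).

The vector in (3.2) equals $(z^{k-1}-z^k)/t_{k-1}-(\nabla\mathcal G_{j_*}(X^{k-1}),0)$. So (a) and Lemma 2.1(iii) give $z^k=\rho(z^{k-1},t_{k-1})$. The variable $y$ contributes no gradient difference and can only lengthen a step. Thus (c) and $t_k\le1$ imply (3.1) for both values of $\ell$.

By induction, the run from $z^0$ is $\{z^k\}$, which is periodic for $k\ge K$. In both cases consecutive iterates differ, so no iterate is Pareto stationary, by Lemma 2.1(ii). □

## 4. The convergence of AMPG$\ell$ when $\chi_\ell(G)$ is finite

The following argument adapts [1, Lemma 4.3 and Theorem 4.4]. The difference is that only one convex combination of the objectives has to decrease.

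**Theorem 4.1.** *Suppose that (P) satisfies Assumption 1. Let $\lambda\in\Delta_m$ and $0\le\chi<1/c_0$ be such that $\lambda\cdot F$ is bounded below on $\operatorname{dom}F$ and*

$$D_{\lambda\cdot G}(u,v)\le\chi B_\ell(u,v)\qquad\text{for all }u,v\in\operatorname{dom}F.\tag{4.1}$$

*Then the iterates of AMPG$\ell$ satisfy:*

*(i) $\{\lambda\cdot F(x^k)\}_{k\ge\hat k}$ is nonincreasing and $\sum_k\|x^{k+1}-x^k\|^2<+\infty$. In particular, $\min_{k<K}\|x^{k+1}-x^k\|=\mathcal O(1/\sqrt K)$.*

*(ii) Every cluster point is Pareto stationary.*

*Proof.* (i) Put $d^k=x^{k+1}-x^k$ and $\beta_k=-\psi_{x^k}(x^{k+1})$. Lemma 2.1(i) gives $\beta_k\ge\|d^k\|^2/t_k$. For every $j$,

$$F_j(x^{k+1})-F_j(x^k)\le-\beta_k+D_{G_j}(x^k,x^{k+1}).\tag{4.2}$$

Averaging with the weights $\lambda_j$ and using (4.1) and (3.1), we obtain

$$\lambda\cdot F(x^{k+1})-\lambda\cdot F(x^k)\le-(1-c_0\chi)\beta_k\qquad(k\ge\hat k).$$

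Hence $\sum_k\beta_k<+\infty$. Since $\{t_k\}$ is bounded, (i) follows.

(ii) The right-hand side of (4.2) is at most $\frac L2\|d^k\|^2$, so every sequence $\{F_j(x^k)\}$ is bounded above. By lower semicontinuity, any cluster point $\bar x$ lies in $\operatorname{dom}F$. For $u\in\operatorname{dom}F$, Lemma 2.1(i) gives

$$\psi_{x^k}(u)\ge-\beta_k-\frac{\|d^k\|\,\|u-x^{k+1}\|}{t_k}.$$

The right-hand side tends to zero along a subsequence converging to $\bar x$. The map $x\mapsto\psi_x(u)$ is upper semicontinuous on $\operatorname{dom}F$, so $\psi_{\bar x}(u)\ge0$. Now apply Lemma 2.1(ii). □

A Quacavex function $G_{j_0}$ satisfies $D_{G_{j_0}}\le B_1$ on $\operatorname{dom}F$ [1, (4.2)–(4.3)]. Thus the stationarity conclusion of [1, Theorem 4.4] needs only the lower bounded objective to have a Quacavex smooth part.

**Corollary 4.2.** *Suppose that $\ell=1$ and $c_0\chi_1(G)<1$, or that $\ell=2$ and $c_0\sqrt m\,\chi_2(G)<1$. Then there is $\lambda\in\Delta_m$ for which the conclusions of Theorem 4.1 hold on every $G$-problem.*

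*Proof.* Let $\mathcal G$ be a $G$-sum. If $D_{\lambda\cdot G}\le S_{\mu\cdot G}$, summing over the blocks gives $D_{\lambda\cdot\mathcal G}\le S_{\mu\cdot\mathcal G}\le\|\mu\|_1B_1^{\mathcal G}$. If $D_{\lambda\cdot G}\le\chi B_2$, the Cauchy–Schwarz inequality gives

$$D_{\lambda\cdot\mathcal G}(u,v)\le\chi\Big(\sum_{i,j}w_i^2\|\nabla G_j(v_i)-\nabla G_j(u_i)\|^2\Big)^{1/2}\|v-u\|\le\chi\sqrt m\,B_2^{\mathcal G}(u,v).$$

Choosing $\|\mu\|_1$ or $\chi$ close enough to its infimum, we can apply Theorem 4.1. □

## 5. The failure of AMPG1 when $\chi_1(G)$ is large

For a differentiable function $f$ and three points $x,y,z$, put

$$E_f(x,y,z)=D_f(x,y)+D_f(y,z)+D_f(z,x),\qquad T_f(x,y,z)=S_f(x,y)+S_f(y,z)+S_f(z,x).$$

The function values cancel in $E_f$, so

$$E_f(x,y,z)=-\langle\nabla f(x),y-x\rangle-\langle\nabla f(y),z-y\rangle-\langle\nabla f(z),x-z\rangle.\tag{5.1}$$

By (2.1), we also have $E_f(x,y,z)+E_f(x,z,y)=T_f(x,y,z)$.

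**Lemma 5.1.** *Let $\gamma>0$ and $\chi_1(G)>1+3/\gamma$. Then there are a $G$-sum $\Phi$ and points $x,y,z$ such that*

$$\max_j|T_{\Phi_j}(x,y,z)|<\gamma\min_jE_{\Phi_j}(x,y,z).$$

*Proof.* Let $\Lambda=\Delta_m\times\{\nu\in\mathbb R^m:\|\nu\|_1\le1/\gamma\}$. Suppose that some $(\lambda,\nu)\in\Lambda$ satisfies $E_{\lambda\cdot G}\le T_{\nu\cdot G}$ on all triples.

For $z=(u+v)/2$ and any $f$,

$$S_f(u,z)+S_f(z,v)=\tfrac12S_f(u,v).\tag{5.2}$$

Consequently $T_f(u,v,z)=\frac32S_f(u,v)$ and

$$E_f(u,v,z)=D_f(u,v)-D_f(u,z)-D_f(z,v)+\tfrac12S_f(u,v).$$

With $\mu=3\nu-\lambda$, the supposed inequality becomes

$$D_{\lambda\cdot G}(u,v)\le D_{\lambda\cdot G}(u,z)+D_{\lambda\cdot G}(z,v)+\tfrac12S_{\mu\cdot G}(u,v).$$

Apply this through $r$ successive bisections of $[u,v]$, using (5.2) at each level. Each of the $2^r$ remaining terms $D_{\lambda\cdot G}$ is at most $\frac L24^{-r}\|v-u\|^2$. Hence

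$$D_{\lambda\cdot G}(u,v)\le2^{-r-1}L\|v-u\|^2+(1-2^{-r})S_{\mu\cdot G}(u,v).$$

Letting $r\to\infty$ yields $\chi_1(G)\le\|\mu\|_1\le1+3/\gamma$, a contradiction.

Therefore Lemma 2.2 applies to $\Lambda$ and the set of vectors $\big((E_{G_j})_j,(-T_{G_j})_j\big)\in\mathbb R^{2m}$ generated by triples in $\mathbb R^n$. A finite sum of these vectors is the corresponding vector of a $G$-sum $\Phi$, evaluated at the stacked triple. Its positivity on $\Lambda$ is the asserted inequality. □

**Theorem 5.2.** *Let $G$ satisfy Assumption 1(i), and fix any parameters with $\chi_1(G)>1+3/c_0$. Then $G$ traps AMPG1 with period three. If $\chi_1(G)=+\infty$, the convex term can be taken to be the indicator function of an equilateral triangle.*

*Proof.* Take $\Phi,x,y,z$ from Lemma 5.1 with $\gamma=c_0$. Write $E_j=E_{\Phi_j}(x,y,z)$, $T_j=T_{\Phi_j}(x,y,z)$ and $E=\min_jE_j>0$. Choose $\tau\in(0,1)$ with

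$$\max_j|T_j|\le\tau c_0E.\tag{5.3}$$

Let $X^0=(x,y,z)$, $X^1=(y,z,x)$ and $X^2=(z,x,y)$, and extend periodically. These points form an equilateral triangle, whose side $d$ is positive because $E>0$. Define

$$\mathcal G_j(u_1,u_2,u_3)=w\big(\Phi_j(u_1)+\Phi_j(u_2)+\Phi_j(u_3)\big),\qquad w=\frac{d^2}{\tau E}.$$

The cyclic shift of the blocks is an isometry that preserves each $\mathcal G_j$ and maps $X^k$ to $X^{k+1}$. It is therefore enough to check Definition 3.5 for $k=0$. By (5.1) and the identity following it,

$$\langle\nabla\mathcal G_j(X^0),X^1-X^0\rangle=-wE_j,\qquad\langle\nabla\mathcal G_j(X^0),X^2-X^0\rangle=w(E_j-T_j).$$

Choose $j_*$ with $E_{j_*}=E$, which gives (a). For $q=0$ and $q=2$, the expression in (b) equals

$$twE-d^2\qquad\text{and}\qquad tw(2E-T_{j_*})-\tfrac12d^2,$$

respectively. Both are nonnegative for $t\ge\tau$, because $|T_{j_*}|\le E$. Finally, $B_1^{\mathcal G}(X^0,X^1)=w\max_j|T_j|\le c_0d^2$ by (5.3), which is (c). Lemma 3.6 proves the first assertion.

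If $\chi_1(G)=+\infty$, apply Lemma 5.1 with $\gamma=c_0/\Pi$ instead. Then (5.3) holds with $\tau=1/\Pi$, and the last statement of Lemma 3.6 applies. □

For instance, with $c_0=0.2$, AMPG1 succeeds on all $G$-problems if $\chi_1(G)<5$ and is trapped if $\chi_1(G)>16$.

## 6. The failure of AMPG2 when $\chi_2(G)$ is infinite

The construction of Section 5 exploits cancellation between blocks in $B_1$, which cannot occur in $B_2$. For AMPG2 we use a long cycle made of two parts. The first part jumps between two points that have nearly equal gradients but a large linearization error, and then returns slowly. The second part oscillates in a direction of weak negative curvature. Its role is to make the projection select exactly the next point of the cycle.

**Lemma 6.1.** *Let $\chi_2(G)=+\infty$ and $\eta>0$. There are a $G$-sum $\Phi$ and points $U,V$ such that the numbers $E_j=D_{\Phi_j}(U,V)$ are positive and*

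$$\|V-U\|^2+\max_j\|\nabla\Phi_j(V)-\nabla\Phi_j(U)\|^2\le\eta\min_jE_j.\tag{6.1}$$

*Proof.* Write $\Gamma(u,v)=\max_j\|\nabla G_j(v)-\nabla G_j(u)\|$. Let $A\subset\mathbb R^m$ consist of the vectors

$$\big(\eta wD_{G_j}(u,v)-w^2\Gamma(u,v)^2-\|v-u\|^2\big)_{j=1}^m,\qquad u,v\in\mathbb R^n,\quad w>0.$$

Given $\lambda\in\Delta_m$, the hypothesis provides $u,v$ with $\eta D_{\lambda\cdot G}(u,v)>2\Gamma(u,v)\|v-u\|$. Take $w=\|v-u\|/\Gamma(u,v)$ if $\Gamma(u,v)>0$, and take $w$ large otherwise. The resulting $a\in A$ satisfies $\langle\lambda,a\rangle>0$.

By Lemma 2.2, some finite sum of elements of $A$ has all entries positive. Its weights define $\Phi$, and stacking its points gives $U$ and $V$. □

**Lemma 6.2.** *Let $\chi_2(G)=+\infty$. There are a $G$-sum $\Psi$ with $\frac{c_0}2$-Lipschitz gradients, a point $\sigma$ and a vector $e\ne0$ such that*

$$\kappa_j:=-\frac1{\pi\|e\|^2}\int_0^{2\pi}\langle\nabla\Psi_j(\sigma+e\cos\phi),e\rangle\cos\phi\,d\phi\in\big(0,\tfrac14\big]\qquad(j=1,\dots,m).$$

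*Proof.* Let $\lambda\in\Delta_m$ and $f=\lambda\cdot G$. If $f$ were convex, we would have $D_f\le S_f\le B_2$, contrary to the hypothesis. Hence, for some $\sigma$ and $e$, the function $g(s)=\langle\nabla f(\sigma+se),e\rangle$ is not nondecreasing. Being Lipschitz, it has a negative derivative at some point, which we move to $s=0$. Then

$$\int_0^{2\pi}g(a\cos\phi)\cos\phi\,d\phi=\pi ag'(0)+o(a)<0$$

for small $a>0$. After replacing $e$ by $ae$, the integral $\int_0^{2\pi}\langle\nabla f(\sigma+e\cos\phi),e\rangle\cos\phi\,d\phi$ is negative.

These integrals are linear in $f$ and additive over blocks. Lemma 2.2 therefore gives a $G$-sum with unit weights, and stacked vectors $\sigma,e$, for which all $m$ integrals are negative. Multiplying this sum by $c_0/(2L)$ gives $\Psi$. Subtracting $\nabla\Psi_j(\sigma)$ inside the integral does not change its value, so the Lipschitz bound yields $\kappa_j\le c_0/2\le\frac14$. □

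**Lemma 6.3.** *Let $\omega=2\pi/p$ and $h(q)=(1-\cos q\omega)/(1-\cos\omega)$. For all sufficiently large integers $p$ and all integers $q\ne1$ with $|q|\le p/2$,*

$$\max\{0,q\}\le h(q)\le4(q-1)^2,\qquad h(q)-2q+1\ge\tfrac1{10}(q-1)^2,\tag{6.2}$$

*and, with an absolute implied constant,*

$$h(q)-h(q-1)-1=2(q-1)+\mathcal O\big((q-1)^2/p\big).\tag{6.3}$$

*Proof.* From $h(q)=\sin^2(q\omega/2)/\sin^2(\omega/2)$ we get $\frac25q^2\le\frac4{\pi^2}q^2\le h(q)\le q^2\le4(q-1)^2$. Next,

$$\tfrac25q^2-2q+1-\tfrac1{10}(q-1)^2=\tfrac3{10}(q^2-6q+3)$$

is positive for $q\le0$ and for $q\ge6$. For $2\le q\le5$, we have $h(q)-2q+1\to(q-1)^2$ as $p\to\infty$. This proves the last inequality in (6.2), which also gives $h(q)\ge2q-1\ge q$ for $q\ge2$.

Finally,

$$h(q)-h(q-1)=\frac{\sin((2q-1)\omega/2)}{\sin(\omega/2)}=2q-1+\mathcal O(|2q-1|^3\omega^2).$$

Since $|2q-1|\le\min\{3|q-1|,\,p+1\}$, this implies (6.3). □

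**Theorem 6.4.** *Let $G$ satisfy Assumption 1(i) and $\chi_2(G)=+\infty$. Then $G$ traps AMPG2 for every choice of parameters.*

*Proof.* By Lemma 3.6, it suffices to construct a $\tau$-cycle for some $\tau<1$. We divide the proof into four parts.

**Part 1: the construction.** Take $\Psi,\sigma,e,\kappa_j$ from Lemma 6.2, and put

$$\kappa=\min_j\kappa_j,\qquad\eta=\min\{\kappa/100,\ c_0^2/3\}.$$

For this $\eta$, take $\Phi,U,V,E_j$ from Lemma 6.1. Let

$$E=\min_jE_j,\qquad M=\min_j\frac{E_j}{2+\kappa+\kappa_j},$$

and let $J$ be the set of indices attaining the second minimum. Note that $E\le3M$. All these data now remain fixed, and only the period $p$ tends to infinity.

Set $\omega=2\pi/p$ and $\delta=V-U$. Define $p$-periodic sequences by

$$a_i=V-\frac i{p-1}\delta,\qquad b_i=\sigma+e\cos i\omega\qquad(0\le i\le p-1).$$

Since $p(1-\cos\omega)\to0$, we can choose positive integers $r=r_p$ such that

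$$M_p:=\tfrac12rp\|e\|^2(1-\cos\omega)\to M.$$

Let $X^k$ consist of the blocks $a_k,\dots,a_{k+p-1}$, followed by $r$ copies of the blocks $b_k,\dots,b_{k+p-1}$. Let $\mathcal G_j$ be the sum of $\Phi_j$ over the first $p$ blocks and of $\Psi_j$ over the other $rp$ blocks. Then $\mathcal G$ is a $G$-sum.

The simultaneous cyclic shift within each group of $p$ blocks is an isometry that preserves each $\mathcal G_j$ and maps $X^k$ to $X^{k+1}$. So again only $k=0$ needs to be checked. Put

$$Q_j(q)=\langle X^1-X^0+\nabla\mathcal G_j(X^0),X^q-X^1\rangle,\qquad|q|\le p/2,\quad q\neq1.$$

Write $Q_j=Q_j^a+Q_j^b$ for the contributions of the $a$-blocks and the $b$-blocks. All error terms below are uniform in $q$.

**Part 2: the oscillating blocks.** For $p\ge3$ and any integer $q$,

$$r\sum_{i=0}^{p-1}\|b_{i+q}-b_i\|^2=2M_ph(q).\tag{6.4}$$

Since $b_{-i}=b_i$, we have $\sum_i\langle\nabla\Psi_j(b_i),e\rangle\sin i\omega=0$. The addition formula for the cosine then gives

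$$r\sum_{i=0}^{p-1}\langle\nabla\Psi_j(b_i),b_{i+q}-b_i\rangle=\kappa_{j,p}M_ph(q),\tag{6.5}$$

where

$$\kappa_{j,p}=-\frac2{p\|e\|^2}\sum_{i=0}^{p-1}\langle\nabla\Psi_j(b_i),e\rangle\cos i\omega.$$

These are Riemann sums, and $\kappa_{j,p}\to\kappa_j$. By polarization, (6.4), (6.5) and Lemma 6.3,

$$\begin{aligned}Q_j^b(q)&=M_p\big(h(q)-h(q-1)-1\big)+\kappa_{j,p}M_p\big(h(q)-1\big)\\&=2M(q-1)+\kappa_jM\big(h(q)-1\big)+o(1)(q-1)^2.\end{aligned}\tag{6.6}$$

**Part 3: the jumping blocks.** The function $g_j(s)=\langle\nabla\Phi_j(V-s\delta),\delta\rangle$ is Lipschitz on $[0,1]$. With $S_j=S_{\Phi_j}(U,V)$, it satisfies

$$\int_0^1g_j(s)\,ds-g_j(1)=E_j,\qquad\int_0^1g_j(s)\,ds-g_j(0)=E_j-S_j.$$

Moreover, $|S_j|\le\eta E/2$ by (6.1). For $0\le i\le p-1$ and $|q|\le p/2$,

$$a_{i+q}-a_i=\frac{-q+p\,\mathbf 1_{\{i+q\ge p\}}-p\,\mathbf 1_{\{i+q<0\}}}{p-1}\,\delta.\tag{6.7}$$

If $q\ge0$, exactly $q$ indices satisfy $i+q\ge p$, and for them $g_j(\frac i{p-1})=g_j(1)+\mathcal O(q/p)$. If $q<0$, exactly $|q|$ indices satisfy $i+q<0$, and for them $g_j(\frac i{p-1})=g_j(0)+\mathcal O(|q|/p)$. Also $\frac1{p-1}\sum_ig_j(\frac i{p-1})=\int_0^1g_j+\mathcal O(1/p)$. Therefore

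$$\sum_{i=0}^{p-1}\langle\nabla\Phi_j(a_i),a_{i+q}-a_i\rangle=-qE_j+qS_j\mathbf 1_{\{q<0\}}+\mathcal O(q^2/p)\qquad(|q|\le p/2).\tag{6.8}$$

Next, use (6.7) with shift $1$, together with $\sum_i(a_{i+q}-a_{i+1})=0$. This gives

$$\sum_{i=0}^{p-1}\langle a_{i+1}-a_i,a_{i+q}-a_{i+1}\rangle=\frac p{p-1}\langle\delta,a_{q-1}-a_0\rangle\ge-2\|\delta\|^2\ge-2\eta E.$$

For integers $q\ne1$ we have $1\le(q-1)^2$ and $|q|\le2(q-1)^2$. Combining the last estimate with (6.8) for the shifts $q$ and $1$, we obtain

$$Q_j^a(q)\ge-(q-1)E_j-\big(3\eta E+o(1)\big)(q-1)^2.\tag{6.9}$$

**Part 4: verification of Definition 3.5.** By (6.5) and (6.8) with $q=1$,

$$\langle\nabla\mathcal G_j(X^0),X^1-X^0\rangle\to-E_j+\kappa_jM.$$

This limit equals $-(2+\kappa)M$ for $j\in J$ and is strictly smaller for $j\notin J$. Choose $j_*$ to satisfy (a). Then $j_*\in J$ for all large $p$.

For $j\in J$ we have $E_j=(2+\kappa+\kappa_j)M$. Adding (6.6) and (6.9), and using $E\le3M$, $\kappa_j\ge\kappa$ and (6.2), we get

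$$\begin{aligned}Q_j(q)&\ge M\big[\kappa_j(h(q)-q)-\kappa(q-1)\big]-\big(9\eta M+o(1)\big)(q-1)^2\\&\ge\kappa M\big(h(q)-2q+1\big)-\big(9\eta M+o(1)\big)(q-1)^2\\&\ge\Big(\frac{\kappa M}{100}-o(1)\Big)(q-1)^2.\end{aligned}$$

Thus, for large $p$, the inequality in (b) is strict at $t=1$ for every $q\not\equiv1\pmod p$. For $q\equiv1$ it is trivial. Once $p$ is fixed, these finitely many inequalities persist on some interval $[\tau,1]$ with $\tau<1$.

It remains to check (c). From $X^0$ to $X^1$, one $a$-block jumps from $U$ to $V$, and each of the other $p-1$ moves by $\|\delta\|/(p-1)$. By (6.1), (6.4) and the Lipschitz bound for $\nabla\Psi_j$,

$$\|\nabla\mathcal G_j(X^1)-\nabla\mathcal G_j(X^0)\|^2\le\eta E+\mathcal O(1/p)+\tfrac12c_0^2M_p\le\tfrac32c_0^2M+o(1)$$

for every $j$. On the other hand, $\|X^1-X^0\|^2\ge2M_p\to2M>0$. Hence $X^1\ne X^0$ and (c) hold for large $p$. □

## 7. The converse theorem and examples

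**Theorem 7.1.** *Let $G$ satisfy Assumption 1(i), and let $\ell\in\{1,2\}$. The following statements are equivalent.*

*(i) $\chi_\ell(G)<+\infty$.*

*(ii) There are $\bar c>0$ and $\lambda\in\Delta_m$ such that, for all parameters with $c_0<\bar c$, every run of AMPG$\ell$ on every $G$-problem satisfies the conclusions of Theorem 4.1.*

*(iii) For at least one choice of parameters, every run of AMPG$\ell$ on every $G$-problem whose convex terms are equal, polyhedral and of compact domain has at least one Pareto stationary cluster point.*

*Proof.* If (i) holds, Corollary 4.2 gives (ii); its proof shows that one $\lambda$ serves for all sufficiently small $c_0$. Compactness shows that (ii) implies (iii). If (i) fails, then $G$ traps AMPG$\ell$ for all parameters, by Theorem 5.2 or Theorem 6.4. The cluster points of an eventually periodic sequence are among its terms, so (iii) fails. □

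In several cases the criterion is explicit.

**Corollary 7.2.** *Let $G$ satisfy Assumption 1(i).*

*(i) If $\chi_1(G)<+\infty$, then some convex combination of the $G_j$ is a polynomial of degree at most two, or some linear combination of them is convex and not affine. In particular, if all $G_j$ are bounded and no convex combination of them is constant, then $G$ traps AMPG1 for all parameters.*

*(ii) Let $m=1$. If $G$ is convex, concave or quadratic, then both algorithms have only stationary cluster points on all $G$-problems, for all parameters. Otherwise $G$ traps AMPG1 for all parameters.*

*(iii) Let $m=1$. Suppose that $n=1$ and $G$ is neither convex nor concave, or that $G$ is nonconvex and $G(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. Then $G$ traps both algorithms for all parameters.*

*Proof.* (i) Suppose that $D_f\le S_{\mu\cdot G}$ with $f=\lambda\cdot G$, and put $\nu=\mu-\lambda/2$. Adding this inequality for $(u,v)$ and $(v,u)$ gives $S_{\nu\cdot G}\ge0$, so $\nu\cdot G$ is convex.

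If $\nu\cdot G$ is affine, then $D_f\le\frac12S_f$, and (2.1) forces equality. In other words,

$$f(v)-f(u)=\tfrac12\langle\nabla f(u)+\nabla f(v),v-u\rangle.$$

Subtract an affine function so that $f(0)=0$ and $\nabla f(0)=0$. The case $u=0$ gives $f(v)=\frac12\langle\nabla f(v),v\rangle$. Substituting this back yields $\langle\nabla f(u),v\rangle=\langle\nabla f(v),u\rangle$, so $\nabla f$ is linear. The last assertion follows from Theorem 5.2, because bounded convex functions and bounded polynomials on $\mathbb R^n$ are constant.

(ii) In the three listed cases, $D_G\le\mu S_G$ holds with $\mu=1$, $0$ and $\frac12$, respectively. Thus $\chi_2(G)\le\chi_1(G)\le1$, and Corollary 4.2 applies for every $c_0<\frac12$. In all other cases, (i) gives $\chi_1(G)=+\infty$.

(iii) It suffices to find $u,v$ with $\nabla G(u)=\nabla G(v)$ and $D_G(u,v)\ne0$. Indeed, then $B_2(u,v)=0$ and $D_G(v,u)=-D_G(u,v)$, so $\chi_1(G)=\chi_2(G)=+\infty$.

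In the first case, $G'$ is continuous and not monotone. Hence some set $\{G'>a\}$ or $\{G'<a\}$ has a bounded connected component, and its endpoints serve as $u,v$. In the second case, nonconvexity provides $u$ with $\inf D_G(u,\cdot)<0$. The growth condition ensures that this infimum is attained at some $v$, where $\nabla G(v)=\nabla G(u)$. □

**Example 7.3 (an explicit cycle).** Minimize the Cauchy loss $\sum_{i=1}^3\ln(1+x_i^2)$ over the triangle with vertices

$$X^0=(2,\tfrac54,\tfrac12),\qquad X^1=(\tfrac54,\tfrac12,2),\qquad X^2=(\tfrac12,2,\tfrac54).$$

The derivative of $\ln(1+s^2)$ equals $\frac45$, $\frac{40}{41}$, $\frac45$ at $s=2,\frac54,\frac12$. In the notation of Theorem 5.2, $T_1=0$, $E=\frac{27}{205}$ and $d^2=\frac{27}8$. The computation in that proof, with $w=1$, shows that AMPG1 started at $X^0$ visits the three vertices forever whenever $t_0\ge205/8$. Since $B_1=0$ at every step, this holds for all $c_0$, $c_1$ and $\{\varepsilon_k\}$.

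**Example 7.4 (two objectives succeed where every scalarization fails).** On $\mathbb R$, let

$$G_1(s)=\cos s+\tfrac14s^2,\qquad G_2(s)=\cos s-\tfrac14s^2.$$

Neither function is Quacavex. Since $G_2''\le\frac12$, we have

$$D_{G_2}(u,v)\le\tfrac14(v-u)^2=S_{(G_1-G_2)/4}(u,v).$$

Hence $\chi_2(G)\le\chi_1(G)\le\frac12$. By Corollary 4.2, both algorithms have only Pareto stationary cluster points on every $G$-problem, for all parameters.

However, every convex combination of $G_1$ and $G_2$ has the form $\cos s+as^2$ with $|a|\le\frac14$, and is neither convex nor concave. By Corollary 7.2(iii), each such combination, taken as a single objective, traps both algorithms for all parameters.

**Example 7.5 (the two algorithms have different ranges).** Let $m=1$ and $G(x_1,x_2)=\ln\cosh x_1-\frac12x_2^2$. Then

$$D_G(u,v)\le(\tanh v_1-\tanh u_1)(v_1-u_1)\le B_2(u,v).$$

So AMPG2 has only stationary cluster points on all $G$-problems, for all parameters. Since $G$ is not convex, concave or quadratic, it traps AMPG1 for all parameters.

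**Remark 7.6.** Theorem 7.1 is false if only one block is allowed. Indeed, for $m=n=1$, all cluster points are stationary under Assumption 1 alone.

To see this, put $d^k=x^{k+1}-x^k$ and $\xi^{k+1}=-d^k/t_k-G'(x^k)\in\partial H(x^{k+1})$. If $k\ge\hat k$ and $d^k>0$, then (3.1) gives $G'(x^{k+1})+\xi^{k+1}\le-(1-c_0)d^k/t_k<0$. Hence $\psi_{x^{k+1}}(u)>0$ for $u<x^{k+1}$, and so $d^{k+1}\ge0$. The case $d^k<0$ is symmetric, and $d^k=0$ makes the sequence constant from then on. Thus $\{x^k\}$ is eventually monotone, and any cluster point $\bar x$ is its limit. Closedness of the graph of $\partial H$ then gives $-G'(\bar x)\in\partial H(\bar x)$.

## 8. Conclusions

For any tuple of functions with Lipschitz gradients, we have shown that AMPG$\ell$ can be tuned to succeed on all weighted separable sums, with arbitrary convex terms and lower bounded objectives, exactly when $\chi_\ell(G)$ is finite. Any extension of the nonconvex theorem of [1] that allows arbitrary convex terms, and whose hypothesis is preserved by such sums, must therefore imply this condition. The trapped runs never fail the test (3.1), so changing the stepsize reduction rule cannot remove the obstruction.

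For AMPG1 with $1<\chi_1(G)<+\infty$, the admissible values of $c_0$ left undecided lie between $1/\chi_1(G)$ and $3/(\chi_1(G)-1)$. For AMPG2 with finite $\chi_2(G)$, we have proved only a sufficient bound on $c_0$. Determining the exact thresholds, and finding the corresponding criterion when $H_j\equiv0$, are not addressed here.
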